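# Minimizing Routed Wire Length for a Given Floorplan Topology: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the topology of a floorplan is given, the min-cost flow algorithm Min-wire of Tang, Tian and Wong places the blocks with minimum total half-perimeter. Nets, however, are routed as trees. We determine how well the total Steiner length can be minimized in the same setting. Let $\rho_k$ be the largest ratio of rectilinear Steiner length to half-perimeter on $k$ pins, so that $\rho_4=3/2$ and $\rho_k\sim\sqrt k/2$. For nets of at most $k$ pins, Min-wire is within a factor $\rho_k$ of optimal. We prove that, for every fixed $k\ge4$, achieving any smaller factor is as hard as Unique Games. By the recently announced proof of the Unique Games Conjecture, it is therefore NP-hard. The result holds in a fixed frame with unit square blocks, center pins, unit weights and a slicing topology. It also holds without a frame if pins may be off center on rectangular blocks. Spanning trees, single-trunk trees and chains have corresponding exact thresholds. Without using Unique Games, we prove that every factor below $1+(\lfloor\sqrt k\rfloor-1)/32$ is NP-hard for Steiner length.

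## 1. Introduction

A floorplanner makes two decisions. It chooses a topology, which separates each pair of blocks horizontally or vertically, and it gives the blocks coordinates that respect this topology. The second decision determines where the white space goes, and with it the length of the wires.

Tang, Tian and Wong [20] solved the second problem for the half-perimeter estimate of wire length. Their algorithm Min-wire uses a duality with min-cost flow, of a kind that also appears in rectilinear facility location [3]. The half-perimeter equals the Steiner length for up to three pins and can underestimate it for more. Its worst-case error has been studied by Chung and Hwang [5], Brenner and Vygen [2], and Rautenbach [17]. This error has motivated placers that optimize tree lengths directly [18, 10].

A small example shows what the estimate misses. Four pins at the corners of a $1\times1$ square have half-perimeter 2 and need a tree of length 3. If the blocks can slide so that the square flattens to a $2\times0$ or $0\times2$ rectangle, the half-perimeter is unchanged and the tree has length 2. Min-wire has no reason to prefer the flat shapes.

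One would expect a better algorithm to recover part of this loss. The usual sources of hardness are absent, since the topology is given and the legal placements form a polyhedron. Computing one Steiner tree is NP-hard [7], but it has an approximation scheme [1] and is easy for a bounded number of pins. We know of no earlier result on the approximability of this problem beyond the guarantee implied by the worst-case ratios.

We show that, in the worst case, none of the loss can be recovered. **For every fixed net size, improving on the ratio of Min-wire for a given topology in a fixed frame is as hard as Unique Games.** A 2026 preprint [16] proves Khot's Unique Games Conjecture [12]. Granting that result, Min-wire has the best ratio of any polynomial-time algorithm unless P = NP. The statement covers a class of net models that includes Steiner and spanning trees. For Steiner trees we also prove, independently of [16], a hardness factor of the correct order $\sqrt k$.

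The proof has two parts. First, we show that unit squares in a slicing floorplan can simulate arbitrary difference constraints. Non-overlap lets one block push another but never pull it. We obtain the missing direction by repeating the instance many times in a frame whose total slack is small. Second, we build a system in which almost all nets can be flattened if a unique game is nearly satisfiable. If the game has small value, it does not pay to move the nets away from a worst-case shape.

The second part adapts the long-code test and influence decoding used for cut problems by Chawla et al. [4]. The flattening uses a sawtooth function, as in the laminates of the calculus of variations [6]. Optimality of a relaxation under Unique Games is known for other problems, such as metric labeling [13]. A choice between wide and tall shapes also underlies Stockmeyer's hardness proof for block rotation [19]. Here the blocks are rigid and the nets change shape.

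Section 2 fixes the definitions and states the results we use. Section 3 formulates the problem and determines its threshold. Section 4 removes the frame and gives the bound that does not use Unique Games. Section 5 lists numerical values, and Section 6 concludes.

## 2. Preliminary

**Topologies.** A sequence pair [14] consists of two orderings of the blocks. Block $a$ must be left of $b$ if it precedes $b$ in both. It must be below $b$ if it precedes $b$ only in the second. A placement is *legal* if it obeys these relations and lies in the frame, when there is one.

Given topologies $(X_1,Y_1)$ and $(X_2,Y_2)$ on disjoint sets of blocks, the pair $(X_1X_2,Y_1Y_2)$ puts the first set left of the second, and $(X_2X_1,Y_1Y_2)$ puts it below. Topologies built from single blocks by these two operations are *slicing*.

Min-wire [20] finds, in polynomial time, a legal placement of hard blocks with minimum weighted sum of half-perimeters. It allows a frame and arbitrary pin positions.

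**Net models.** For a list $P$ of points, let $\mathrm{hp}(P)$ be the width plus the height of its bounding box. A function $f$ on lists of 2 to $k$ points is a *routing model* if it has the following properties.

- **(R1)** It is invariant under translation, and $f(tP)=tf(P)$ for $t\ge0$.
- **(R2)** For some integer $C\ge1$, moving one point by a Manhattan distance $d$ changes $f$ by at most $Cd$.
- **(R3)** $f(P)\ge \mathrm{hp}(P)$, with equality if $P$ has two points or lies on a horizontal or vertical line.

Rectilinear Steiner length is a routing model with $C=1$. With $C=k$, so are the lengths of a minimum spanning tree, a shortest path through all pins, and a shortest single-trunk tree (trunk in either direction). Define

$$\rho(f)=\sup\{f(P)/\mathrm{hp}(P):\ \mathrm{hp}(P)>0\}.$$

By (R1) and (R2), $\rho(f)\le Ck$. For Steiner length, $\rho(f)=\rho_k$.

**Unique games.** A unique game is a bipartite graph $(U,V,E)$ with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\sigma(v)=\pi_e(\sigma(u))$. The *value* is the largest fraction of edges satisfied by one labeling. The problem $\mathrm{UG}(\gamma,R)$ is to distinguish value at least $1-\gamma$ from value at most $\gamma$.

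A problem is *UG-hard* if, for some $\gamma>0$ and every fixed $R$, $\mathrm{UG}(\gamma,R)$ reduces to it in polynomial time. The main theorem of [16] states that for every $0<\gamma<1/2$ there is an $R$ for which $\mathrm{UG}(\gamma,R)$ is NP-hard. We use it only to pass from UG-hardness to NP-hardness.

**Influences.** Let $h$ be a $\{0,1\}$-valued function of uniformly random bits. The *influence* of a bit is the probability that flipping it changes $h$. Let $I(h)$ be the sum of the influences, and let $\mathrm{Var}(h)=4\Pr[h=0]\Pr[h=1]\le1$. We use the following form of the theorem of Kahn, Kalai and Linial [11] (see [15, Section 9.6]).

> **(KKL)** For every $K>0$ there is a $\tau(K)>0$, independent of the number of bits, such that every nonconstant $h$ with $I(h)\le K\,\mathrm{Var}(h)$ has a bit of influence at least $\tau(K)$.

## 3. Problem and Solution

Fix a routing model $f$ and write $\rho=\rho(f)$.

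**Problem 1.** *Given hard blocks with pins at their centers, a sequence pair, a frame $W\times H$, and nets of at most $k$ pins with positive integer weights, find a legal placement that minimizes the weighted sum of $f$ over the nets.*

Let OPT denote the minimum. The total half-perimeter of the placement found by Min-wire is at most that of an optimal placement, which is at most OPT by (R3). Since $f\le\rho\cdot\mathrm{hp}$, we have the following guarantee.

**Theorem 1.** *Min-wire returns a placement of cost at most $\rho\cdot\mathrm{OPT}$. The same holds without a frame and with arbitrary pin positions.*

The rest of this section proves the matching lower bound.

### 3.1 Coordinate Programs

We first define an intermediate problem that has no blocks. A *coordinate program* $Q$ has $x$-variables $\xi_v$, $y$-variables $\eta_w$ and an integer $M\ge1$. An *$x$-form* is an expression $a+\xi_v$ with an integer $0\le a\le M$, and a $y$-form is defined likewise. The program has three kinds of items.

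1. A *chain* is a list of $x$-forms or a list of $y$-forms.
2. A *tie* is a weighted pair of distinct variables of the same direction. Its cost is their absolute difference.
3. A *term* has a weight, one $x$-chain, one $y$-chain, and 2 to $k$ pins. Each pin is a different pair consisting of an entry of the $x$-chain and an entry of the $y$-chain. The cost is $f$ of the resulting points.

The cost of a real assignment is the weighted sum over ties and terms. The assignment is *valid* if all variables lie in $[0,M]$ and every chain is nondecreasing. We assume that a valid assignment exists, and write $\mathrm{opt}(Q)$ for the least cost of one. We also assume that each direction has a chain and that every variable occurs in a chain or tie.

Weights are positive integers. Let $\omega$ be their sum and $n$ the number of variables. In the size of $Q$, both $M$ and the weights are counted in unary. By (R2), changing every variable by at most $\nu$ changes the cost by at most $2Ck\omega\nu$.

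**Lemma 1.** *If a real assignment violates each bound and each inequality between consecutive chain entries by at most $\nu$, then some valid assignment differs from it by at most $n\nu$ in every variable.*

*Proof.* Treat the two directions separately. Add a variable $\xi_o$ of value 0, and write all conditions in the form $\xi_v\le\xi_u+c_{uv}$. The graph with arc lengths $c_{uv}$ has no negative cycle, because a valid assignment exists. Put $\xi'_v=\min_u(\xi_u+\mathrm{dist}(u,v))$. Then $\xi'$ satisfies all these inequalities. A simple path has at most $n$ arcs, so $\xi_v-n\nu\le\xi'_v\le\xi_v$. The assignment $\xi'_v-\xi'_o$ is as required. ∎

### 3.2 From a Program to a Floorplan

Let $Q$ and $\delta>0$ be given. Put

$$\Lambda=2Ck\omega(2n+1),\qquad T=\lceil 2\Lambda nM/\delta\rceil .$$

The floorplan contains $T$ copies of the items of $Q$, magnified by an integer $S$ to be chosen last. All blocks are unit squares, and $(x(b),y(b))$ is the lower-left corner of block $b$. Let $n_x$ and $n_y$ be the numbers of variables in the two directions.

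**Indices.** Regard a tie as a list of two forms with $a=0$. Number the $x$-chains and $x$-ties of all copies by $s=0,1,\dots$, copy by copy. Number their entries by $\mu=1,2,\dots$, list by list and in order within each list. If entry $\mu$ belongs to list $s$ and has the form $a+\xi_v$, its *index* is

$$A_\mu=n+3\mu+S(3Ms+a).$$

Do the same for $y$. Let $N$ be the total number of entries. We require $S>3N$, so the indices in each direction are distinct. The frame width $W$ is the largest $x$-index plus $SM+2$. The height $H$ is the largest $y$-index plus $SM+2$.

**Blocks and topology.** The floorplan has three parts.

1. The *$x$-bus* is a stack of $n_x$ rows, one for each variable $\xi_v$. Each row has $W-SM$ squares. The *marker* of an entry $\mu$ with variable $\xi_v$ is the square of row $v$ that has $A_\mu$ squares to its left.
2. The *$y$-bus* consists of $n_y$ columns side by side, one for each $\eta_w$. Each column has $H-n_x-SM$ squares. The marker of an entry $\mu$ with variable $\eta_w$ is the square of column $w$ that has $A_\mu-n_x$ squares below it.
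3. The *grid* carries the terms. Call the entries that come from chains *lines*. Renumber the $x$-lines $1,\dots,I_x$ and the $y$-lines $1,\dots,I_y$, keeping their order. For $0\le i\le I_x$ and $0\le j\le I_y$ there are three squares $c_{ij},l_{ij},r_{ij}$. They are arranged in rows $0,\dots,I_y+1$ from bottom to top. Row $j$ lists, for $i=0,\dots,I_x$ in turn,
$$l_{i,j-1},\quad c_{ij},\quad r_{i,j-1},$$
omitting squares that do not exist.

The $y$-bus is left of the grid, and the $x$-bus is below both. This topology is slicing.

**Nets.** There are three kinds.

1. Each copy of a tie gives a net on its two markers, with the weight of the tie.
2. Each copy of a term gives a net of the same weight. A pin formed from $x$-line $i$ and $y$-line $j$ is represented by $c_{ij}$.
3. *Links* are two-pin nets of weight $\Lambda T$. They join each $c_{ij}$ to $l_{ij}$ and to $r_{ij}$. They also join the marker of $x$-line $i$ to $c_{i0}$, and the marker of $y$-line $j$ to $c_{0j}$.

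**Upper bound.** Take an optimal valid assignment. Stack the bus rows at heights $0,\dots,n_x-1$, and lay row $v$ without gaps from $x=S\xi_v$. Put the bus columns at abscissas $0,\dots,n_y-1$, and lay column $w$ without gaps from $y=n_x+S\eta_w$.

Let $X_i$ be the abscissa of the marker of $x$-line $i$, and let $X_0=n$. Define $Y_j$ likewise. Chains are nondecreasing and all forms have values in $[0,2M]$. Hence $X_{i+1}\ge X_i+3$ and $Y_{j+1}\ge Y_j+3$. Place

$$c_{ij}\text{ at }(X_i,Y_j),\qquad l_{ij}\text{ at }(X_i-1,Y_j+1),\qquad r_{ij}\text{ at }(X_i+1,Y_j+1).$$

Each grid row is in the prescribed order, and the line $y=Y_j+1$ separates row $j$ from row $j+1$. The grid lies in $[n-1,W]\times[n,H]$, and $n_x,n_y\le n-1$. So the placement is legal.

Every link has length at most $n$. A tie net has length at most $S$ times the cost of its tie, plus $n+3$. By (R1) and (R2), a term net has length at most $S$ times the cost of its term, plus $6CkN$. Therefore

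$$\mathrm{OPT}\le TS\cdot\mathrm{opt}(Q)+Z,\tag{1}$$

where $Z=\Lambda Tn\cdot(\text{number of links})+T\omega(6CkN+n+3)$ does not depend on $S$.

**Lower bound.** Take any legal placement, and let $G$ be the unweighted total length of its links.

We first show that the grid lines are nearly straight. The square $c_{i,j+1}$ lies horizontally between $l_{ij}$ and $r_{ij}$. So $|x(c_{i,j+1})-x(c_{ij})|$ is at most the longer of the links from $c_{ij}$ to these two squares. Summing over $j$ and adding the marker link shows that $x(c_{ij})$ is within $G$ of the abscissa of the marker of $x$-line $i$.

In the other direction, $c_{ij}$ is below $l_{0j}$, and $c_{0j}$ is below $l_{ij}$. So $|y(c_{ij})-y(c_{0j})|$ is at most the longer of the links $c_{0j}l_{0j}$ and $c_{ij}l_{ij}$. Hence $y(c_{ij})$ is within $G$ of the ordinate of the marker of $y$-line $j$.

Next we read an assignment from each copy. If $b$ is the marker of an $x$-entry $\mu$, its *displacement* is $(x(b)-A_\mu)/S$. By non-overlap and the frame, displacements lie in $[0,M]$ and are nondecreasing along each bus row. The same holds for $(y(b)-A_\mu)/S$ along each bus column, since the columns lie above $n_x$ rows.

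Let $(\xi^t,\eta^t)$ give each variable the smallest displacement among its markers in copy $t$. Let $\Delta_t$ be the sum, over all variables, of the difference between the largest and the smallest such displacement. The markers of copy $t$ precede those of copy $t+1$, so

$$\sum_{t=1}^T\Delta_t\le nM.\tag{2}$$

Put $e_t=\Delta_t+(G+3N)/S$. Consider an $x$-entry of list $s$ in copy $t$, with form $F$. Let $b$ be its marker or, if the entry is line $i$, any square $c_{ij}$. The preceding observations give

$$\bigl|x(b)-n-3MSs-S\,F(\xi^t)\bigr|\le Se_t.\tag{3}$$

The same holds for $y$. This has two consequences.

First, by (R1)–(R3), the tie and term nets of copy $t$ cost at least $S\bigl(\mathrm{cost}(\xi^t,\eta^t)-2Ck\omega e_t\bigr)$.

Second, $c_{i0}$ is left of $c_{i+1,0}$ and $c_{0j}$ is below $c_{0,j+1}$. So $(\xi^t,\eta^t)$ violates each chain inequality by at most $2e_t$. Lemma 1 then gives $\mathrm{cost}(\xi^t,\eta^t)\ge\mathrm{opt}(Q)-2Ck\omega\cdot2ne_t$.

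Thus the nets of copy $t$ cost at least $S(\mathrm{opt}(Q)-\Lambda e_t)$. Sum over $t$, apply (2), and add the cost $\Lambda TG$ of the links. The terms in $G$ cancel, leaving

$$\mathrm{OPT}\ge TS\cdot\mathrm{opt}(Q)-\Lambda SnM-3\Lambda TN.\tag{4}$$

Let $S$ be the least integer exceeding $3N$, $Z/\delta$ and $6\Lambda N/\delta$. Then (1) and (4) put $\mathrm{OPT}/(TS)$ within $\delta$ of $\mathrm{opt}(Q)$. Finally, replace each weighted net by parallel nets of weight one. We have proved the following.

**Theorem 2.** *From a coordinate program $Q$ and a rational $\delta>0$ one can compute an instance of Problem 1 and an integer $K$ such that*

$$|\mathrm{OPT}/K-\mathrm{opt}(Q)|\le\delta .$$

*The instance has a legal placement, unit square blocks, unit weights and a slicing topology. The running time is polynomial in the size of $Q$, $k$, $C$ and $1/\delta$.*

### 3.3 From a Unique Game to a Program

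Fix a rational $0<\delta<1$. By (R1) and (R2), there is a list $P$ of at most $k$ integer points $(p_i,q_i)$ with

$$B=\mathrm{hp}(P)\ge1,\qquad f(P)\ge(\rho-\delta)B.$$

Translate it so that all coordinates lie in $[0,B]$. The list $P$ is the midpoint of the two flat lists $(2p_i,0)$ and $(0,2q_i)$, whose average cost is only $B$. The program will allow these flat shapes when the game has a good labeling.

Choose constants in the following order. Let $M=2^\ell\ge4\rho B^2/\delta$, and put

$$c=Ck,\qquad \alpha=\frac{\delta}{2\ell M},\qquad \kappa=\frac{\delta}{4M}.$$

Let $\tau$ be a positive rational at most $\tau(c^2/(\alpha\kappa))$, as given by (KKL). Put

$$\beta=\frac{4c}{\tau},\qquad \gamma=\min\Bigl\{\frac{\delta}{\beta M},\ \frac{\kappa\alpha\tau}{2c^2}\Bigr\}.$$

None of these constants depends on $R$.

**The program.** Take a unique game with $R$ labels, and let $\Omega=(\mathbb Z/M)^R$. Writing each coordinate in binary identifies $\Omega$ with $\{0,1\}^{\ell R}$. For $\theta\in\Omega$ we use three operations:

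- $\theta+t$ adds the integer $t$ to every coordinate, modulo $M$;
- $\theta^{\oplus d}$ flips bit $d$;
- $\theta^e$ moves coordinate $j$ to position $\pi_e(j)$, for every $j$.

We may assume that the game has no isolated vertex. For each vertex $z$ and each $\theta$ there are variables $\xi_{z,\theta}$ and $\eta_{z,\theta}$. For each edge $e=(u,v)$ and each $\theta$ there is a term with pins

$$P_{u,\theta}=\bigl(p_i+\xi_{u,\theta+p_i},\ \ q_i+\eta_{u,\theta+q_i}\bigr)_i .$$

Its $x$-chain lists the first coordinates in order of $p_i$, and its $y$-chain lists the second coordinates in order of $q_i$. The all-zero assignment is valid.

In what follows, expectations are over uniform $e=(u,v)$ and $\theta$. Define

$$D(\xi)=\alpha\,\mathbb E\sum_{d=1}^{\ell R}\Bigl(|\xi_{u,\theta}-\xi_{u,\theta^{\oplus d}}|+|\xi_{v,\theta}-\xi_{v,\theta^{\oplus d}}|\Bigr)+\beta\,\mathbb E\,|\xi_{u,\theta}-\xi_{v,\theta^e}| .$$

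This is a weighted sum of ties. The cost of the program $Q$ is

$$\mathbb E\,f(P_{u,\theta})+D(\xi)+D(\eta).\tag{5}$$

For fixed $R$, the weights are rationals with a polynomially bounded common denominator. After clearing it, $Q$ has polynomial size, so Theorem 2 applies.

**Games of large value.** Suppose that $\sigma$ satisfies at least a $1-\gamma$ fraction of the edges. Define the sawtooth $\varphi(j)=\min(j,M-j)$ for $0\le j<M$, extended with period $M$. Set

$$\xi_{z,\theta}=\varphi(\theta_{\sigma(z)}),\qquad \eta_{z,\theta}=M-\varphi(\theta_{\sigma(z)}).$$

Since $|\varphi(j+1)-\varphi(j)|=1$, both $t+\varphi(j+t)$ and $t-\varphi(j+t)$ are nondecreasing in $t$. So the assignment is valid. With $j=\theta_{\sigma(u)}$, there are three cases.

- If $0\le j\le M/2-B$, the pins are $(2p_i+j,\ M-j)$. By (R3) they cost twice the width of $P$.
- If $M/2\le j\le M-B$, the pins are $(M-j,\ 2q_i+j)$. They cost twice the height of $P$.
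- For the fewer than $2B$ other values of $j$, the half-perimeter is at most $2B$, so the cost is at most $2\rho B$.

Each of the first two cases has probability at most $1/2$. Hence

$$\mathbb E f(P_{u,\theta})\le B+4\rho B^2/M\le B+\delta.$$

Each function $\theta\mapsto\xi_{z,\theta}$ depends on $\ell$ bits and has values in $[0,M/2]$. Also $\xi_{u,\theta}=\xi_{v,\theta^e}$ when $e$ is satisfied. Thus $D(\xi)=D(\eta)\le\alpha\ell M+\beta\gamma M/2\le\delta$, and

$$\mathrm{opt}(Q)\le B+3\delta\le(1+3\delta)B.\tag{6}$$

**Games of small value.** In this case the ties charge for any deformation of $P$, up to a small error.

**Lemma 2.** *Suppose that the game has value at most $\gamma$. For every $\xi$ with values in $[0,M]$ and every integer $t$,*

$$c\,\mathbb E\,|\xi_{u,\theta+t}-\xi_{u,\theta}|\le2\kappa M+D(\xi).$$

*Proof.* First consider a family $h$ of functions $h_z:\Omega\to\{0,1\}$. Then $D(h)=\mathbb E_e D_e$, where

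$$D_e=\alpha\bigl(I(h_u)+I(h_v)\bigr)+\beta\Pr_\theta[h_u(\theta)\ne h_v(\theta^e)].$$

Call $e$ *bad* if $c\,\mathrm{Var}(h_u)>\kappa+D_e$. For a bad edge we have $\mathrm{Var}(h_u)>\kappa/c$ and $D_e<c$. The latter implies

$$I(h_u),\,I(h_v)<c/\alpha,\qquad \Pr_\theta[h_u(\theta)\ne h_v(\theta^e)]<\tau/4 .$$

For each $u\in U$, choose a most influential bit of $h_u$, and label $u$ by the coordinate that contains it. For each $v\in V$, choose uniformly among the bits with influence at least $\tau/2$ on $h_v$, and label $v$ by the coordinate of that bit. If there is no such bit, use any label.

Let $e$ be bad. Then $I(h_u)\le(c^2/(\alpha\kappa))\mathrm{Var}(h_u)$, so by (KKL) the bit chosen for $u$ has influence at least $\tau$. Changing a function on a $\tau/4$ fraction of its inputs changes an influence by at most $\tau/2$. So the image of this bit under $\theta\mapsto\theta^e$ has influence at least $\tau/2$ on $h_v$. At most $2c/(\alpha\tau)$ bits have that much influence on $h_v$. Hence $e$ is satisfied with probability at least $\alpha\tau/(2c)$. As the value is at most $\gamma$, the fraction of bad edges is at most $2c\gamma/(\alpha\tau)\le\kappa/c$.

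Both $\theta$ and $\theta+t$ are uniform. Therefore

$$\Pr_\theta[h_u(\theta+t)\ne h_u(\theta)]\le2\min\{\Pr[h_u=0],\Pr[h_u=1]\}\le\mathrm{Var}(h_u).$$

Averaging over the edges, and using $\mathrm{Var}(h_u)\le1$ on the bad ones, we get

$$c\,\mathbb E\,|h_u(\theta+t)-h_u(\theta)|\le2\kappa+D(h).$$

Now let $h^s_z(\theta)$ be the indicator of $\xi_{z,\theta}>s$, and integrate this inequality over $0\le s\le M$. The absolute difference of two variables is the integral of the absolute difference of their indicators, so the lemma follows. ∎

For a valid assignment, compare $P_{u,\theta}$ with the translate of $P$ by $(\xi_{u,\theta},\eta_{u,\theta})$. By (R1) and (R2),

$$f(P_{u,\theta})\ge f(P)-C\sum_i\Bigl(|\xi_{u,\theta+p_i}-\xi_{u,\theta}|+|\eta_{u,\theta+q_i}-\eta_{u,\theta}|\Bigr).$$

There are at most $k$ pins and $c=Ck$. So Lemma 2, applied to $\xi$ and to $\eta$, gives

$$\mathbb E f(P_{u,\theta})\ge f(P)-4\kappa M-D(\xi)-D(\eta).$$

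Substituting in (5), we obtain

$$\mathrm{opt}(Q)\ge f(P)-\delta\ge(\rho-2\delta)B.\tag{7}$$

Now apply Theorem 2 with error $\delta$. By (6) and (7), games of large value give $\mathrm{OPT}\le(1+4\delta)BK$, and games of small value give $\mathrm{OPT}\ge(\rho-3\delta)BK$. The ratio of these bounds tends to $\rho$ as $\delta\to0$. This proves the main result.

**Theorem 3.** *Fix $k$, a routing model $f$, and $0<\varepsilon<\rho(f)-1$. Given an instance of Problem 1 and a number $L>0$, it is UG-hard to distinguish*

$$\mathrm{OPT}\le L\qquad\text{from}\qquad\mathrm{OPT}\ge(\rho(f)-\varepsilon)L.$$

*This holds for instances with a legal placement, unit square blocks, unit weights and a slicing topology. Hence, by [16], no polynomial-time algorithm has a ratio smaller than the ratio $\rho(f)$ of Min-wire, unless P = NP.*

## 4. Discussion of Extensions

### 4.1 Removing the Frame

The frame in Section 3.2 keeps the bus rows and columns nearly rigid. If pins may be off center, we can make them exactly rigid instead.

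Add to $Q$ two variables $\xi_*,\eta_*$, and add the chains $(\xi_*,\ \xi_v,\ M+\xi_*)$ and $(\eta_*,\ \eta_w,\ M+\eta_*)$ for all $v,w$. The optimum is unchanged, since we may take $\xi_*=\eta_*=0$. Build the floorplan of Section 3.2. Fuse each bus row and each bus column into a single block, leave the pins where they were, and delete the frame.

The placement that gave (1) is still legal. For (4), note that all markers of one variable now have the same displacement, so $\Delta_t=0$. Translate the whole placement so that $\xi_*$ and $\eta_*$ have displacement zero. Inequality (3) still holds, and it shows that every chain is violated by at most $2e_t$. Because of the new chains, the bounds $0$ and $M$ are also violated by at most $2e_t$. So Lemma 1 applies, and (4) follows as before.

**Theorem 4.** *Theorems 2 and 3 hold with no frame, unit weights and a slicing topology, provided that blocks may be rectangles with pins at arbitrary positions on them.*

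### 4.2 Hardness without Unique Games

Let $f$ be Steiner length, let $k\ge4$, and put $g=\lfloor\sqrt k\rfloor-1$.

Consider the $(g+1)^2$ points of a rectangular grid with column gaps $a_1,\dots,a_g$ and row gaps $b_1,\dots,b_g$, all in $[0,1]$. By Hanan's theorem [8], some shortest Steiner tree uses only segments of the grid formed by the horizontal and vertical lines through the pins. Here every vertex of that grid is a pin, so the tree is a minimum spanning tree of the grid graph.

The edges of length at most $t$ leave $(1+\#\{i:a_i>t\})(1+\#\{j:b_j>t\})$ components. The weight of a minimum spanning tree is the integral over $t\ge0$ of this number minus one. Thus the Steiner length is

$$\sum_i a_i+\sum_j b_j+\sum_{i,j}\min(a_i,b_j)\ \ge\ \sum_i a_i+\sum_j b_j+\Bigl(\sum_i a_i\Bigr)\Bigl(\sum_j b_j\Bigr).\tag{8}$$

Håstad [9] proved that, for every $\delta>0$ and formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which at most a $7/8+\delta$ fraction of the clauses can be satisfied. From such a formula we build a program with $M=g$ and unit weights.

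1. Each Boolean variable has an $x$-chain $\xi_0,\dots,\xi_{2g}$. Its first $g$ gaps belong to the positive literal and the others to the negative literal.
2. Each clause has a $y$-chain $\eta_0,\dots,\eta_{3g}$, with $g$ consecutive gaps for each of its literals.
3. In each of these chains, every gap is at most 1 and the gaps sum to $g$. These conditions are expressed by chains of two forms, such as $(\xi_i,\ 1+\xi_{i-1})$.
4. Each occurrence of a literal in a clause has a term. Its pins form the grid given by the $g$ gaps of the literal and the corresponding $g$ gaps of the clause. The occurrence also has a tie spanning the gaps of the opposite literal.

Take a valid assignment and a clause. Let $gw_r$ and $gh_r$ be the width and height of its $r$-th grid, so that $w_r\in[0,1]$ and $h_1+h_2+h_3=1$. The corresponding tie costs $g(1-w_r)$. By (8), the clause costs at least

$$4g+g^2\sum_{r=1}^3w_rh_r\ \ge\ 4g+g^2\min_r w_r .$$

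The values $w$ of two opposite literals sum to 1. So we can choose a random truth assignment in which each literal is false with probability $w$. A clause then fails with probability at most $\min_r w_r$. In the second case of Håstad's theorem, the average cost of a clause is therefore at least $4g+g^2(1/8-\delta)$.

Conversely, any truth assignment, with one literal selected in each clause, gives a valid assignment of the program. The $x$-gaps are 1 for false literals and 0 for true ones. The $y$-gaps are 1 for the selected literal and 0 for the others. If every selected literal is true, all grids are flat and each clause costs exactly $4g$.

The ratio between the two cases is $1+g/32-g\delta/4$, and Theorem 2 transfers it to floorplans with arbitrarily small loss. The reduction is polynomial in $g$ as well, because $C=1$. If net sizes are unrestricted, we may take $g$ equal to the length of the formula. This gives a gap that is a fixed power of the instance size.

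**Theorem 5.** *For Steiner length and every fixed $k\ge4$, it is NP-hard to approximate Problem 1 within any factor below $1+(\lfloor\sqrt k\rfloor-1)/32$. If net sizes are unrestricted, it is NP-hard within $m^{a}$ for some constant $a>0$, where $m$ is the size of the instance. Neither statement uses Unique Games, and both hold also in the setting of Theorem 4.*

## 5. Numerical Values

Table 1 combines Theorems 1 and 3 with the values of $\rho_k$ from [5]. For spanning trees, the threshold is $(1+o(1))\sqrt{k/2}$ by [2, 17]. In that model three-pin nets are already hard: the points $(-1,0),(1,0),(0,1)$ show that $\rho\ge4/3$.

**Table 1: Approximating Steiner length for a given topology in a fixed frame.**

| Largest net size $k$ | 2, 3 | 4, 5 | 6 | 7 | 8 | 9, 10 | $k\to\infty$ |
|---|---|---|---|---|---|---|---|
| Ratio of Min-wire (optimal under Unique Games) | 1 | 3/2 | 5/3 | 7/4 | 11/6 | 2 | $\sim\sqrt k/2$ |
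| Lower bound without Unique Games | 1 | 33/32 | 33/32 | 33/32 | 33/32 | 17/16 | $\sim\sqrt k/32$ |

## 6. Concluding Remarks

For a given topology in a fixed frame and any fixed net size, the approximation threshold of routed wire length under Unique Games is exactly the worst-case error of the half-perimeter estimate. Theorem 3 concerns the optimal value, so it limits wire length estimators as well as placement algorithms. These are worst-case statements, and they leave room for tree-based heuristics to help on practical circuits.

Our reductions need either a frame or off-center pins. With center pins and no frame, Theorem 1 still applies, but we do not know whether it is tight.
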